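# Bayes-optimal learning of an extensive-width quadratic network from anisotropic inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether anisotropy of the inputs helps or hurts when learning a one-hidden-layer network with quadratic activation and Gaussian weights. The width is proportional to the dimension, and the number of samples is quadratic. The known formulas for this problem rest on rotational invariance, which an input covariance $\Sigma$ destroys. We show that the problem remains exactly solvable: the optimal denoiser subtracts a multiple of $\Sigma^{-1}$ from its input and then applies an explicit function to the eigenvalues. At any positive noise level, this gives the Bayes-optimal test error in closed form for every well-conditioned $\Sigma$. We prove that a polynomial-time algorithm attains this error at every sample size. If the width is at least the dimension, spreading the spectrum of $\Sigma$ can only lower the error, so white inputs are the hardest. For narrower networks, this ordering holds on average along the learning curve, but it can fail at a given sample size.

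## 1 Introduction

In the teacher–student setting, labels come from a network with random weights, and the posterior mean gives the smallest test error that any method can achieve. When the width $m$ is proportional to the dimension $d$, Cui et al. (2023) argued that learning a non-linear teacher takes of order $d^2$ samples. Maillard et al. (2024) computed the optimal error in this regime for the quadratic activation, by a reduction to the denoising of a Wishart matrix. They also proposed a message-passing algorithm, GAMP-RIE, and found numerically that its state evolution has a single fixed point. Xu et al. (2025) proved their formula, and Nguyen et al. (2026) proved state evolution for smooth spectral denoisers.

The last three works take white inputs. Suppose instead that the same total variance is distributed unevenly among directions. *Does learning become easier or harder, and can it become computationally hard?* Strong directions are learned early and weak ones late, so the sign of the effect is not obvious. Whitening the inputs only moves the covariance into the prior, which is then no longer rotationally invariant.

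**Our contributions –** We answer these questions for Gaussian inputs with any well-conditioned covariance.

- We solve the denoising problem for a Wishart matrix with population covariance $\Sigma$. The optimal estimator does not keep the eigenvectors of the observation $Y$. It is a function of $Y-\kappa t\Sigma^{-1}$, where $\kappa=m/d$ and $t$ is the noise variance (Theorem 2).
- We obtain the Bayes-optimal test error in closed form, from the roots of one scalar function (Theorem 1).
- We prove that no covariance creates a second fixed point, and that a shifted version of GAMP-RIE reaches the optimal error in polynomial time (Theorems 3 and 4).
- We show that more anisotropy lowers the whole learning curve if $\kappa\ge1$, and lowers its logarithmic average for every $\kappa$. For small $\kappa$, it can raise the error at large sample sizes (Theorem 5).

**Further related works –** Optimal denoising with a rotationally invariant prior is due to Bun et al. (2016), Maillard et al. (2022) and Pourkamali et al. (2023). Reading a shrinkage function from a weighted resolvent goes back to Ledoit and Péché (2011).

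The theorem of Xu et al. (2025) requires an invariant prior, and that of Nguyen et al. (2026) requires a purely spectral denoiser, so neither covers our setting. Barbier et al. (2025) develop a non-rigorous replica theory for general activations and also consider inputs with a covariance. Ben Arous et al. (2025) study SGD when the anisotropy lies in the teacher.

Two of our proof strategies are borrowed. We obtain the lower bound from an algorithm through an area argument, as in Montanari and Tse (2006) and Barbier et al. (2016); Maillard et al. (2024) suggest a similar route. We prove universality by expanding polynomial iterates over trees, as Bayati et al. (2015) did for matrices with independent entries.

## 2 Setting

We write $\mathrm{tr}=\mathrm{Tr}/d$. Let $\Sigma$ be a known $d\times d$ covariance with $\mathrm{tr}\,\Sigma=1$. Its eigenvalues lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$, and their empirical law converges to $\nu$. The dataset $\mathcal D$ consists of $n$ independent pairs

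$$\mathbf x_i\sim\mathcal N(0,\Sigma),\qquad y_i=\frac1m\sum_{k=1}^m\Big[\frac{\mathbf w_k^\top\mathbf x_i}{\sqrt d}+\sqrt\Delta\,z_{ik}\Big]^2 .\tag{1}$$

The entries of $W=(\mathbf w_1,\dots,\mathbf w_m)$ and the $z_{ik}$ are independent standard Gaussians. For $\Sigma=I$ this is the model of Maillard et al. (2024). We take $d\to\infty$ with $m/d\to\kappa>0$ and $n/d^2\to\alpha>0$, and set $\tilde\Delta=2\Delta(2+\Delta)/\kappa$.

**Bayes-optimal test error –** We keep their normalization. The error of a predictor $\hat y$ is

$$\mathrm{Err}(\hat y)=\frac m2\,\mathbb E\big(y_{\rm test}-\hat y(\mathbf x_{\rm test})\big)^2-\Delta(2+\Delta),$$

and $\mathrm{MMSE}_d$ is its minimum over all predictors. Without data, $\mathrm{MMSE}_d\to1$ for every $\nu$, so different covariances are compared on the same scale.

**Reduction to matrix estimation –** Let

$$\tilde{\mathbf x}_i=\Sigma^{-1/2}\mathbf x_i,\quad Z_i=\frac{\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top-I}{\sqrt d},\quad \tilde y_i=\sqrt d\,(y_i-1-\Delta),\quad S=\frac1m\Sigma^{1/2}WW^\top\Sigma^{1/2}.$$

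The law of $y$ given $(W,\mathbf x)$ depends on $W$ only through $S$. Its mean is $\mathrm{tr}\,S+\Delta+\mathrm{Tr}[ZS]/\sqrt d$, and its variance has expectation $2\Delta(2+\Delta)/m$. For any estimator $\hat S$, therefore,

$$\mathrm{Err}\Big(1+\Delta+\frac{\mathrm{Tr}[Z\hat S]}{\sqrt d}\Big)=\frac md\,\mathbb E\,\mathrm{tr}(S-\hat S)^2+\frac m2\mathrm{Var}(\mathrm{tr}\,S).\tag{2}$$

The last term is $O(1/d)$. The Bayes predictor takes $\hat S=\mathbb E[S|\mathcal D]$ and replaces $1$ by $\mathrm{tr}\,\hat S$, which only lowers that term. Hence

$$\mathrm{MMSE}_d=\kappa\,\mathbb E\,\mathrm{tr}(S-\mathbb E[S|\mathcal D])^2+o(1).\tag{3}$$

## 3 Main results

**Notations –** $\mathrm{GOE}(d)$ is the law of a symmetric matrix with independent entries $\mathcal N(0,(1+\delta_{jk})/d)$ for $j\le k$, and $\mathbb C^+$ is the open upper half-plane. All our formulas are built from

$$r(w)=\int\frac{sw}{\kappa+sw}\,\nu(ds),\qquad \Lambda_t(w)=tw+\frac{r(w)-\kappa}{w}.\tag{4}$$

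For $t>0$, let $U_t$ be the set of real $x$ such that $\Lambda_t(w)=x$ has a root in $\mathbb C^+$. For $x\in U_t$, this root $\zeta=p+iq$ is unique, and there is also a unique positive root $u$ (Lemma 6). We regard $u,p,q$ as functions of $x$, put $q=0$ outside $U_t$, and define

$$\mu_t(dx)=\frac{q}{\pi}\,dx,\qquad f_t=t\,u,\qquad D(t)=\int r(u)\,d\mu_t,\qquad F(t)=t\,D(t).\tag{5}$$

### 3.1 Information-theoretic optimal estimation

**Theorem 1.** *Let $\Delta>0$. For all $\alpha$, $\kappa$ and $\nu$, the equation*

$$4\alpha=\tilde\Delta/t+2D(t)\tag{6}$$

*has a unique solution $t_\star>0$, and*

$$\lim_{d\to\infty}\mathrm{MMSE}_d=\mathcal M_\nu(\alpha):=\kappa F(t_\star)=2\alpha\kappa\,t_\star-\frac{\kappa\tilde\Delta}{2}.$$

The function $F$ is the optimal error of the following denoising problem.

**Theorem 2.** *Let $Y=S+\sqrt t\,\xi$, with $\xi\sim\mathrm{GOE}(d)$ independent of $S$. The posterior mean $\hat S=\mathbb E[S|Y]$ commutes with $A=Y-\frac md\,t\,\Sigma^{-1}$. The spectral law of $A$ converges to $\mu_t$, and for every polynomial $\psi$,*

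$$\mathbb E\,\mathrm{tr}(\hat S-\psi(A))^2\to\int(f_t-\psi)^2d\mu_t,\qquad \mathbb E\,\mathrm{tr}(S-\hat S)^2\to F(t).$$

Thus the optimal denoiser replaces each eigenvalue $x\in U_t$ of $A$ by the positive solution $f$ of

$$x=f-\frac{\kappa t}{f}+t\int\frac{s\,\nu(ds)}{\kappa t+sf}.$$

Uniqueness in eq. (6) comes from the next result. Let $\alpha_{\rm PR}=\kappa-\kappa^2/2$ for $\kappa\le1$, and $\alpha_{\rm PR}=1/2$ for $\kappa\ge1$.

**Theorem 3.** *For all $\kappa$ and $\nu$, the function $D$ is continuous and strictly decreasing, with $D(0^+)=2\alpha_{\rm PR}$ and $D(\infty)=0$.*

For $\Delta=0$, eq. (6) thus has a solution exactly when $\alpha<\alpha_{\rm PR}$. In that case we define $\mathcal M_\nu(\alpha)$ by the same formula, and otherwise we set it to zero.

### 3.2 Polynomial-time optimal estimation

**Algorithm 1 (shifted GAMP-RIE).** Fix $\eta>0$. Start from $\hat S^0=\Sigma$, $E_0=1/\kappa$ and $b_0=0$. At step $k$, set $t_k=(\tilde\Delta+2E_k)/(4\alpha)$ and choose a polynomial $\psi_k$ with $\int(\psi_k-f_{t_k})^2d\mu_{t_k}\le\eta$. Then compute

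$$e_i^k=\tilde y_i-\mathrm{Tr}[Z_i\hat S^k]+b_k\,e_i^{k-1},\qquad R^k=\hat S^k+\frac d{2n}\sum_{i=1}^n e_i^kZ_i,\tag{7}$$

$$\hat S^{k+1}=\psi_k\big(R^k-\kappa t_k\Sigma^{-1}\big).\tag{8}$$

The scalars do not depend on the data, and are updated by

$$E_{k+1}=F(t_k)+\int(\psi_k-f_{t_k})^2d\mu_{t_k},\qquad b_{k+1}=\frac1{2\alpha}\iint\frac{\psi_k(x)-\psi_k(x')}{x-x'}\,\mu_{t_k}(dx)\,\mu_{t_k}(dx').$$

**Theorem 4.** *Let $\Delta\ge0$ and $\varepsilon>0$. There are $k$ and $\eta$, independent of $d$, such that the predictor of eq. (2) built on $\hat S^k$ has limiting error at most $\mathcal M_\nu(\alpha)+\varepsilon$. It is computed in $O(nd^2)$ arithmetic operations.*

### 3.3 The effect of anisotropy

We write $\nu\preceq\nu'$ if $\int\phi\,d\nu\le\int\phi\,d\nu'$ for all convex $\phi$. This is the limiting form of majorization of spectra. White inputs give the smallest element, $\delta_1$.

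**Theorem 5.** *Let $\Delta>0$.*

*(i) If $\kappa\ge1$ and $\nu\preceq\nu'$, then $\mathcal M_{\nu'}(\alpha)\le\mathcal M_\nu(\alpha)$ for all $\alpha$.*

*(ii) For all $\kappa$ and $\alpha$, the following quantity is non-increasing in $\nu$ for the order $\preceq$:*

$$\int_0^\alpha\log\Big(1+\frac{\mathcal M_\nu(a)}{\Delta(2+\Delta)}\Big)\,da.$$

*(iii) If $\kappa<1$ and $\nu\ne\delta_1$, then $\mathcal M_\nu(\alpha)<\mathcal M_{\delta_1}(\alpha)$ for all small enough and all large enough $\alpha$.*

*(iv) If $\kappa\le1/23$, there exist $\nu\preceq\nu'$ with $\mathcal M_{\nu'}(\alpha)>\mathcal M_\nu(\alpha)$ for all large enough $\alpha$.*

## 4 Derivation of the main results

We prove Theorems 1–4 in five steps. Theorem 5 is proved in Section 5.2.

### Step 1: The spectrum of the shifted matrix

**Lemma 6.** *For $x\in U_t$, the equation $\Lambda_t(w)=x$ has exactly three roots in $\mathbb C\setminus(-\infty,0]$, all simple: $\zeta\in\mathbb C^+$, $\bar\zeta$, and some $u>0$. For $v>0$, we have $u\le v$ if and only if $x\le\Lambda_t(v)$. For $z\in\mathbb C^+$, the equation $\Lambda_t(w)=z$ has at most two distinct roots in $\mathbb C^+$.*

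*Proof.* A positive root $u$ exists because $\Lambda_t(0^+)=-\infty$ and $\Lambda_t(+\infty)=+\infty$. The function

$$w(\Lambda_t(w)-x)=tw^2-xw+1-\kappa-\int\frac{\kappa\,\nu(ds)}{\kappa+sw}$$

vanishes at $u,\zeta,\bar\zeta$. Taking its third divided difference gives

$$w(\Lambda_t(w)-x)=(w-u)(w-\zeta)(w-\bar\zeta)\int\frac{\kappa s^3\,\nu(ds)}{(\kappa+sw)(\kappa+su)|\kappa+s\zeta|^2}.$$

The integral is positive for $w>0$ and non-real for non-real $w$. This proves the first two claims.

If $w_1,w_2,w_3\in\mathbb C^+$ were distinct roots of $\Lambda_t=z$, the divided differences of $\Lambda_t$ would give

$$\frac{2i\,\mathrm{Im}\,z}{w_j-\bar w_k}=t+\frac{\kappa}{w_j\bar w_k}-\int\frac{s^2\,\nu(ds)}{(\kappa+sw_j)(\kappa+s\bar w_k)}.$$

The left side is a positive definite $3\times3$ Cauchy matrix. The right side has at most two positive eigenvalues, a contradiction. ∎

By asymptotic freeness (Anderson et al., 2010, Chapter 5), $(\Sigma,S,\xi)$ converges in joint moments, almost surely and in $L^1$, to bounded operators with a trace $\tau$. We denote them by the same letters. The limit $\xi$ is semicircular and free from $(\Sigma,S)$, and

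$$\tau(S)=\tau(\Sigma^{-1}S)=1,\qquad \tau(S^2)=\int s^2d\nu+\frac1\kappa,\qquad\|S\|\le K:=s_+(1+\kappa^{-1/2})^2 .$$

**Lemma 7.** *The operator $A=S-\kappa t\Sigma^{-1}+\sqrt t\,\xi$ has law $\mu_t$, and $\tau[S\psi(A)]=\int f_t\psi\,d\mu_t$ for continuous $\psi$. In particular $f_t\le K$.*

*Proof.* Let $B=S-\kappa t\Sigma^{-1}$ and, for $z\in\mathbb C^+$,

$$g(z)=\tau[(z-A)^{-1}],\qquad h(z)=\tau[S(z-A)^{-1}],\qquad\omega(z)=z-tg(z).$$

We use two results of Biane (1997, 1998). First, $g$ extends continuously to $\mathbb R$, so $A$ has density $\mathrm{Im}\,\omega(x)/(\pi t)$. Second, with $G=(\omega-B)^{-1}$, subordination gives $g=\tau[G]$ and $h=\tau[SG]$.

We compute these traces as in Silverstein and Bai (1995). Take $|\omega|$ large and $\chi$ continuous. Apply the Sherman–Morrison formula to each of the $m$ rank-one terms of $S$, and use the concentration of Gaussian quadratic forms. In the limit,

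$$\tau[\chi(\Sigma)SG]=c\,\tau[\chi(\Sigma)\Sigma G],\qquad c=(1-\tau[\Sigma G]/\kappa)^{-1}.$$

The choice $\chi=1$ shows that $c=1+h/\kappa$. Inserting this identity into $(\omega-B)G=1$ gives

$$\tau[\chi(\Sigma)G]=\int\frac{\chi(s)\,\nu(ds)}{\omega+\kappa t/s-cs},\qquad h=c\,\tau[\Sigma G].\tag{9}$$

Since $\mathrm{Im}\,c\le0<\mathrm{Im}\,\omega$, the denominator does not vanish for any $s>0$. Hence (9) extends analytically to all $z\in\mathbb C^+$.

Define the unordered pair $u_1(z),u_2(z)$ by

$$t(u_1+u_2)=\omega,\qquad t\,u_1u_2=-\kappa-h.\tag{10}$$

The denominator in (9) then equals $t(\kappa+su_1)(\kappa+su_2)/(\kappa s)$, so neither $u_j$ is a negative real. Put

$$J_l=\int\frac{s^l\,\nu(ds)}{(\kappa+su_1)(\kappa+su_2)}.$$

Eq. (9) becomes $tg=\kappa J_1$ and $h=-u_1u_2J_2$. With (10), it follows that $u_1u_2\neq0$ and

$$J_2=t+\frac{\kappa}{u_1u_2}.\tag{11}$$

Therefore

$$\Lambda_t(u_1)=tu_1-\frac\kappa{u_1}+\kappa J_1+u_2J_2=\omega+tg=z,$$

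and likewise $\Lambda_t(u_2)=z$. So neither $u_j$ is real. As $z\to i\infty$ they behave as $z/t$ and $-\kappa/z$, and by continuity both always lie in $\mathbb C^+$. If $u_1=u_2$, then (11) says that $\Lambda_t'(u_1)=0$.

If $\mathrm{Im}\,\omega(x)>0$ at a real point $x$, one of the $u_j$ has a limit in $\mathbb C^+$, so $x\in U_t$.

Conversely, let $x\in U_t$ and $z=x+i\varepsilon$ with $\varepsilon$ small. The equation $\Lambda_t=z$ has a simple root near $\zeta$ and another near $u$. Both lie in $\mathbb C^+$, since $\Lambda_t'(u)>0$. By Lemma 6 they are $u_1$ and $u_2$. Hence

$$\omega=t(u+\zeta),\qquad h=-\kappa-tu\zeta\qquad\text{on }U_t.\tag{12}$$

Thus $A$ has density $q/\pi$. The positive measure $\psi\mapsto\tau[S\psi(A)]$ is dominated by $K\mu_t$, and its density is $-\mathrm{Im}\,h/\pi=f_t\,q/\pi$. ∎

### Step 2: Denoising a correlated Wishart matrix

We prove Theorem 2. The matrix $V=\Sigma^{1/2}W$ has density proportional to $\exp(-\frac m2\mathrm{Tr}[\Sigma^{-1}S])$, where $S=VV^\top/m$. This exponent is linear in $S$, so it can be absorbed into the observation. We get $\hat S=\frac{2t}{d}\nabla\Psi(A)$, where

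$$\Psi(A)=\log\int_{\mathbb R^{d\times m}}\exp\Big(\frac d{2t}\mathrm{Tr}[AS]-\frac d{4t}\mathrm{Tr}[S^2]\Big)\,dV.$$

The function $\Psi$ is convex and invariant under orthogonal conjugation. Invariance implies that $\hat S$ commutes with $A$.

Let $a_1\le\dots\le a_d$ be the eigenvalues of $A$, and $\beta_j\ge0$ the corresponding eigenvalues of $\hat S$. Apply the monotonicity of $\nabla\Psi$ to $A$ and to the matrix with $a_j,a_l$ exchanged. This gives $(a_j-a_l)(\beta_j-\beta_l)\ge0$, so we may take $\beta_1\le\dots\le\beta_d$.

By Lemma 7, for every polynomial $\psi$,

$$\mathrm{tr}[\hat S\psi(A)]=\mathbb E\big[\mathrm{tr}[S\psi(A)]\,\big|\,Y\big]\to\int f_t\psi\,d\mu_t\quad\text{in }L^1.\tag{13}$$

Every subsequence therefore has a further subsequence along which, almost surely, $\frac1d\sum\delta_{a_j}\to\mu_t$ and $\frac1d\sum\beta_j\delta_{a_j}\to f_t\mu_t$ weakly. Let $Q$ be the quantile function of $\mu_t$. As $\mu_t$ has no atoms,

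$$\int_0^y\beta_{\lceil dv\rceil}\,dv\to\int_0^yf_t(Q(v))\,dv\qquad\text{for all }y\in(0,1).$$

These are convex functions of $y$, so their derivatives converge almost everywhere. Jensen's inequality gives $\mathbb E\,\mathrm{tr}\,\hat S^4\le\mathbb E\,\mathrm{tr}\,S^4=O(1)$, and so $\mathbb E\,\mathrm{tr}\,\hat S^2\to\int f_t^2d\mu_t$. Together with (13), this proves the first limit of Theorem 2. It also shows that the error tends to $\tau(S^2)-\int f_t^2d\mu_t$.

The equation $\Lambda_t(u)=x$ reads $t\,r(u)=\kappa t+xf_t-f_t^2$. Moreover $\int xf_t\,d\mu_t=\tau(SA)=\tau(S^2)-\kappa t$. Therefore

$$F(t)=\tau(S^2)-\int f_t^2\,d\mu_t,\tag{14}$$

which completes the proof. ∎

Being a limit of optimal errors, $F$ is non-decreasing and at most $\tau[(S-\Sigma)^2]=1/\kappa$. Also $0<F(t)\le t$, since $0<r(u)<1$.

### Step 3: Uniqueness of the fixed point

We prove Theorem 3. Let $M$ be the distribution function of $\mu_t$. By Lemma 6, for $\phi\in C^1$ with $\phi(0)=0$,

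$$\int\phi(u)\,d\mu_t=\int_0^\infty\phi'(v)\,\big[1-M(\Lambda_t(v))\big]\,dv.\tag{15}$$

The moments of $\mu_t$ are continuous in $(t,\nu)$, for the weak topology on laws on $[s_-,s_+]$, and $\mu_t$ has no atoms. Taking $\phi=r$ in (15) shows that $D$ is continuous in $(t,\nu)$.

We first assume that $\nu$ has finite support. Then $\Lambda_t(w)=z$ is a polynomial equation whose leading coefficient does not depend on $z$. Its roots are algebraic in $z$ and continuous up to the real axis, and $U_t$ is a finite union of intervals.

**A variation formula –** Let a parameter $\epsilon$ move $t$, or move the atoms of $\nu$ without collision. Suppose that $\partial_\epsilon\Lambda_t=P'$, where $P$ is a real rational function whose poles are poles of $\Lambda_t$. Differentiating $\Lambda_t(u_j)=z$ gives

$$\partial_\epsilon(u_1+u_2)=-\partial_z\big[P(u_1)+P(u_2)\big].$$

Taking imaginary parts on the real axis yields $\partial_\epsilon q=-\partial_x\mathrm{Im}\,P(\zeta)$ in the sense of distributions. Here $q$ and $\mathrm{Im}\,P(\zeta)$, extended by zero outside $U_t$, are jointly continuous and compactly supported in $x$. Hence $M$ is $C^1$ in $(\epsilon,x)$, and

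$$\partial_\epsilon\big[M(\Lambda_t(v))\big]=\frac1\pi\big[q\,P'(v)-\mathrm{Im}\,P(\zeta)\big]_{x=\Lambda_t(v)}.\tag{16}$$

The right side vanishes unless $x\in U_t$, in which case $v=u$. Below, $\int\cdots du$ denotes integration along $U_t$. For $\epsilon=t$ we have $P(w)=w^2/2$, so

$$\partial_t\int\phi(u)\,d\mu_t=-\frac1\pi\int\phi'(u)\,q\,(u-p)\,du.\tag{17}$$

**A non-negative primitive –** The factor $u-p$ need not be positive when $\kappa<1$. The key fact is that $q(u-p)\,du$ nevertheless has a non-negative primitive.

Let $\sigma$ be the probability measure defined by $\int\psi\,d\sigma=\tau[S\psi(B)]$, so that $h=\int(\omega-y)^{-1}\sigma(dy)$. For $z\in\mathbb C^+$, put $\varphi_y=\pi-\arg(\omega-y)\in(0,\pi)$ and

$$\Gamma(z)=\int(\varphi_y-\sin\varphi_y\cos\varphi_y)\,\sigma(dy)\ \ge\ 0.$$

Equivalently, $\Gamma=\pi-\mathrm{Im}\int\log(\omega-y)\,\sigma(dy)+\mathrm{Im}\,\omega\ \mathrm{Re}\,h$. Thus

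$$d\Gamma=\mathrm{Im}\,\omega\ d(\mathrm{Re}\,h)-\mathrm{Im}\,h\ d(\mathrm{Re}\,\omega).$$

The functions $\omega$ and $h$ are algebraic and locally bounded. So $\Gamma$ extends continuously to $\mathbb R$, with the same differential. Outside $U_t$, both $\omega$ and $h$ are real and $d\Gamma=0$. On $U_t$, eq. (12) gives

$$d\Gamma=-t^2q\,d(up)+t^2uq\,d(u+p)=t^2q\,(u-p)\,du.$$

Letting $x\to\mp\infty$ shows that $\Gamma=0$ to the left of $U_t$ and $\Gamma=\pi$ to its right. Since $u\le K/t$, Lemma 6 gives $\Gamma(\Lambda_t(v))=\pi$ for $v\ge K/t$.

Take $\phi=r$ in (17) and integrate by parts. As $r''<0$,

$$D'(t)=\frac1{\pi t^2}\int_0^\infty r''(v)\,\Gamma(\Lambda_t(v))\,dv\ \le\ -\frac{r'(K/t)}{t^2}.$$

Hence $D(t)-r(K/t)/K$ is non-increasing. This property passes to every $\nu$ by continuity, so $D$ is always strictly decreasing.

Finally, $D(t)\le1/(\kappa t)$ gives $D(\infty)=0$. If $\kappa\ge1$, then $\Lambda_0(v)<0$ for all $v>0$, while $\mu_t$ tends to a law on $[0,\infty)$ as $t\to0$. So (15) gives $D(0^+)=1$. For $\kappa<1$, the value of $D(0^+)$ follows from Lemma 10 in Appendix B. ∎

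### Step 4: The algorithmic upper bound

For the lower bound, we also need the algorithm when the learner receives side information $Y_\lambda=\sqrt\lambda\,S+\xi'$, with $\xi'\sim\mathrm{GOE}(d)$ independent of everything else. In that case set

$$\gamma_k=\frac{4\alpha}{\tilde\Delta+2E_k},\qquad t_k=\frac1{\gamma_k+\lambda}.$$

Replace $R^k$ in (8) by $t_k(\gamma_kR^k+\sqrt\lambda\,Y_\lambda)$, and multiply $b_{k+1}$ by $t_k\gamma_k$. Algorithm 1 is the case $\lambda=0$. We prove the following in Appendix A.

**Proposition 8.** *For all $\lambda\ge0$ and each fixed $k$, $\mathbb E\,\mathrm{tr}(S-\hat S^k)^2\to E_k$.*

For $\eta=0$, the recursion is $E_{k+1}=F(t_k)$. This map of $E_k$ is continuous, non-decreasing and bounded by $E_0$. So $E_k$ decreases to its largest fixed point $\mathcal E(\alpha,\lambda)$, with the convention $F(0)=0$. The positive fixed points are the values $F(t)$ with

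$$\lambda t+\frac{4\alpha}{\tilde\Delta/t+2D(t)}=1.\tag{18}$$

By Theorem 3, the left side is strictly increasing in $t$. If $\Delta>0$, it runs from $0$ to $\infty$. In all cases $\kappa\,\mathcal E(\alpha,0)=\mathcal M_\nu(\alpha)$. Taking $k$ large and then $\eta$ small, eq. (2) proves Theorem 4. ∎

### Step 5: The matching lower bound

Let $\Delta>0$. Write $\mathrm{mmse}_d(j,\lambda)$ for the least value of $\mathbb E\,\mathrm{tr}(S-\hat S)^2$ given $Y_\lambda$ and a dataset $\mathcal D_j$ of $j$ samples. These numbers are uniformly bounded and non-increasing in $j$. Steps 2 and 4 give

$$\mathrm{mmse}_d(0,\lambda)\to\mathcal E(0,\lambda),\qquad\limsup_{d\to\infty}\mathrm{mmse}_d(j,\lambda)\le\mathcal E(a,\lambda)\quad\text{if }j/d^2\to a>0.\tag{19}$$

Let $H(E)=\frac12\log(1+2E/\tilde\Delta)$. The information about $S$ carried by one more sample is a difference of differential entropies,

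$$\mathrm{Ent}(\tilde y\,|\,\mathcal D_j,\mathbf x)-\mathrm{Ent}(\tilde y\,|\,S,\mathbf x).$$

By eq. (2), the first term is at most the entropy of a Gaussian of variance $\tilde\Delta+2\,\mathrm{mmse}_d(j,0)+o(1)$. By Appendix C, the second is at least $\frac12\log(2\pi e\tilde\Delta)-o(1)$. The difference is thus at most $H(\mathrm{mmse}_d(j,0))+o(1)$, uniformly in $j$.

The I-MMSE theorem (Guo et al., 2005) states that $\partial_\lambda I(S;Y_\lambda|\mathcal D_j)=\frac{d^2}4\mathrm{mmse}_d(j,\lambda)$. Let $\alpha'=\alpha+1$, $n'=\lfloor\alpha'd^2\rfloor$ and $L>0$. The inequality $I(S;Y_L)\le I(S;\mathcal D_{n'})+I(S;Y_L|\mathcal D_{n'})$ gives

$$\frac14\int_0^L\mathrm{mmse}_d(0,\lambda)\,d\lambda\le\frac1{d^2}\sum_{j<n'}H(\mathrm{mmse}_d(j,0))+\frac14\int_0^L\mathrm{mmse}_d(n',\lambda)\,d\lambda+o(1).\tag{20}$$

The fixed point satisfies a matching identity. Let $\gamma(a,\lambda)=1/t$, where $t$ solves (18) at sample ratio $a$. Then $\mathcal E=F(1/\gamma)$ and $\gamma=\lambda+4aH'(\mathcal E)$. Both $\gamma$ and $\mathcal E$ are continuous and monotone in each variable, and we extend them to $(0,0)$ by continuity. Define

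$$\Phi(a,\lambda)=\frac14\int_0^\gamma F(1/\gamma')\,d\gamma'+aH(\mathcal E)-\frac{(\gamma-\lambda)\,\mathcal E}{4}.\tag{21}$$

Along coordinate lines, the terms in $d\gamma$ and $d\mathcal E$ cancel, leaving $d\Phi=H(\mathcal E)\,da+\frac14\mathcal E\,d\lambda$. Integrating around a rectangle gives

$$\int_0^{\alpha'}H(\mathcal E(a,0))\,da+\frac14\int_0^L\big[\mathcal E(\alpha',\lambda)-\mathcal E(0,\lambda)\big]d\lambda=\int_0^{\alpha'}H(\mathcal E(a,L))\,da\le\alpha'H(1/L).\tag{22}$$

Suppose that $\mathrm{mmse}_d(n,0)\le\mathcal E(\alpha,0)-\varepsilon$ along a subsequence. The same bound then holds for all $j\ge n$. By (19) and the continuity of $\mathcal E$, the normalized sum in (20) has limit superior at most $\int_0^{\alpha'}H(\mathcal E(a,0))\,da-\varepsilon'$, for some $\varepsilon'>0$ independent of $L$.

Passing to the limit in (20) and comparing with (22), we get $\varepsilon'\le\alpha'H(1/L)$. This is false for large $L$. Hence $\mathrm{mmse}_d(n,0)\to\mathcal E(\alpha,0)$, and Theorem 1 follows from (3). ∎

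## 5 Discussion of the main results

### 5.1 Analysis of the Bayes-optimal error

**White inputs –** For $\Sigma=I$, the shift is a multiple of the identity, and $F$ is the error of the rotationally invariant estimator. With $\hat q=1/t$, eq. (6) becomes the fixed-point equation of Maillard et al. (2024).

**Few samples –** Let $m_2=\int s^2d\nu$. Definition (5) can be written as

$$F(t)=\iint\frac{s\,f_t}{\kappa+s f_t/t}\,\nu(ds)\,d\mu_t .$$

We have $f_t\le K$ and $\int f_t\,d\mu_t=1$. So $F\to1/\kappa$ as $t\to\infty$, and then $\int f_t^2d\mu_t\to m_2$ by (14). Expanding one order further gives

$$F(t)=\frac1\kappa-\frac{m_2^2+o(1)}{\kappa^2t},\qquad \mathcal M_\nu(\alpha)=1-\frac{2m_2^2}{(1+\Delta)^2}\,\alpha+o(\alpha).\tag{23}$$

Anisotropy thus multiplies the initial slope of the learning curve by $m_2^2\ge1$.

### 5.2 When anisotropy helps

We now prove Theorem 5. By eq. (6) and Theorem 3, if $F_{\nu'}\le F_\nu$ at the point $t_\star(\nu)$, then $\mathcal M_{\nu'}\le\mathcal M_\nu$. The same holds with strict inequalities. It therefore suffices to compare denoising errors.

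**Spreading the spectrum –** If $\nu\preceq\nu'$, there is a coupling $(s,s')$ of the two laws with $\mathbb E[s'|s]=s$ (Strassen, 1965). Conditioning on nested finite partitions approximates it by finitely valued pairs with the same property. By continuity in $\nu$, we may assume that $(s,s')$ is finitely valued.

Let $\dot s=s'-s$, and move $\nu$ along the laws of $s_\epsilon=s+\epsilon\dot s$, $0\le\epsilon\le1$. Atoms collide for only finitely many $\epsilon$. At all other values, (16) applies with

$$P(w)=\mathbb E\,\frac{\dot s\,w}{\kappa+s_\epsilon w},\qquad P'(w)=\mathbb E\,\frac{\kappa\,\dot s}{(\kappa+s_\epsilon w)^2}.$$

For $w>0$, both expressions have the form $\mathbb E[\dot s\,\theta(s_\epsilon)]$ with $\theta$ decreasing. Since $\mathbb E[\dot s\,\theta(s)]=0$,

$$P\le0\quad\text{and}\quad P'\le0\qquad\text{on }(0,\infty).\tag{24}$$

Eqs. (14)–(16) give

$$\partial_\epsilon F=2\,\mathbb E[s_\epsilon\dot s]+\frac{t^2}{\pi}\int2u\,\big[qP'(u)-\mathrm{Im}\,P(\zeta)\big]\,du.$$

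To simplify this, consider $\Xi(z)=P(u_1)\,\partial_z(u_2^2)+P(u_2)\,\partial_z(u_1^2)$. It is symmetric in $u_1,u_2$, with removable singularities where they coincide, so it is holomorphic on $\mathbb C^+$. Its singularities on the real axis are algebraic and integrable, and it is real outside $U_t$.

At infinity, $u_1\sim z/t$ and $u_2\sim-\kappa/z$. Since $\mathbb E\,\dot s=0$, this gives $\Xi=-2\,\mathbb E[s_\epsilon\dot s]/(t^2z)+O(z^{-2})$. By Cauchy's theorem,

$$\frac{2\pi}{t^2}\,\mathbb E[s_\epsilon\dot s]=\int_{\mathbb R}\mathrm{Im}\,\Xi\,dx=\int2u\,\mathrm{Im}\,P(\zeta)\,du+\int P(u)\,d(2pq).$$

We integrate the last term by parts, using that $q=0$ at the ends of each interval of $U_t$. The result is

$$\partial_\epsilon F=\frac{2t^2}{\pi}\int P'(u)\,q\,(u-p)\,du.\tag{25}$$

**Proof of (i) –** The condition $\mathrm{Im}\,\Lambda_t(\zeta)=0$ reads

$$t+\frac\kappa{|\zeta|^2}=\int\frac{\nu(ds)}{|\zeta+\kappa/s|^2}.$$

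If $p\ge0$, the right side is smaller than $|\zeta|^{-2}$, which is impossible for $\kappa\ge1$. So $u-p>0$, and (24) and (25) give $\partial_\epsilon F\le0$. ∎

**Proof of (ii) –** Put $\gamma=1/t$. By (17), eq. (25) says that $\partial_\epsilon F=2\,\partial_\gamma\int P(u)\,d\mu_{1/\gamma}$. The last integral is non-positive by (24). It also tends to zero uniformly as $\gamma\to0$, because $u\le K\gamma$. Hence

$$i_\nu(\gamma)=\frac14\int_0^\gamma F_\nu(1/\gamma')\,d\gamma'$$

is non-increasing in $\nu$, for every $\kappa$.

By Step 5, the quantity in (ii) is $2\Phi(\alpha,0)$. Moreover

$$\Phi(\alpha,0)=\min_{\gamma>0}\Big[i_\nu(\gamma)+\frac\alpha2\log\frac{4\alpha}{\gamma\tilde\Delta}-\frac\alpha2+\frac{\gamma\tilde\Delta}8\Big].$$

Indeed, the derivative of the bracket is $\frac t8(2D(t)+\tilde\Delta/t-4\alpha)$. By Theorem 3, the minimum is at $\gamma=1/t_\star$, where the bracket equals (21). Since $\nu$ enters only through $i_\nu$, the claim follows. ∎

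**Proof of (iii) –** We have $t_\star\to\infty$ as $\alpha\to0$, and $t_\star\to0$ as $\alpha\to\infty$. Small $\alpha$ is covered by (23). For small $t$, Lemma 10 gives $D(t)=2\kappa-\kappa^2-C(\nu)\,t+o(t)$, with

$$C(\nu)=u_0\Big[2\ell+(1-\kappa)u_0-\frac{(1-\kappa)^2}{r'(u_0)}\Big].\tag{26}$$

Here $\ell=\kappa\int s^{-1}d\nu$, and $u_0>0$ solves $r(u_0)=\kappa$. By Cauchy–Schwarz,

$$(1-\kappa)^2=\Big(\int\frac{\kappa\,\nu(ds)}{\kappa+su_0}\Big)^2\le\ell\,r'(u_0).$$

So $C(\nu)\ge u_0[\ell+(1-\kappa)u_0]$, with equality for $\delta_1$. By Jensen's inequality, both $\ell$ and $u_0$ are strictly larger for $\nu\neq\delta_1$ than for $\delta_1$. Thus $C(\nu)>C(\delta_1)$. ∎

**Proof of (iv) –** At $\nu=\delta_1$ we have $\ell=\kappa$, $u_0=\kappa^2/(1-\kappa)$ and $r'(u_0)=(1-\kappa)^2/\kappa$. The derivative of (26) in $u_0$, at fixed $\nu$, equals $\kappa$.

Put $w=su_0/\kappa$ and $a=w/(1+w)$. Adding mass at $s$ changes $\ell$, $r(u_0)$ and $r'(u_0)$, at fixed $u_0$, at the rates $\kappa/s$, $a$ and $a(1-a)/u_0$. It therefore moves $u_0$ at the rate $-a/r'(u_0)$. The first variation of $C$ is then

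$$\frac{\kappa^2}{(1-\kappa)^2}\Big[\frac{2\kappa^2}{w}-\frac{w^2}{(1+w)^2}\Big].$$

At $w=1/3$, the second derivative of the bracket is $108\kappa^2-27/128$, which is negative for $\kappa\le1/23$. Let $s_1$ be the corresponding value of $s$, and take

$$\nu=(1-\epsilon)\delta_{s_0}+\epsilon\,\delta_{s_1},\qquad\nu'=(1-\epsilon)\delta_{s_0}+\tfrac\epsilon2(\delta_{s_1-\rho}+\delta_{s_1+\rho}),$$

with $s_0$ chosen to make the mean equal to $1$. Then $\nu\preceq\nu'$. For $\rho$ small, and then $\epsilon$ small, we get $C(\nu')<C(\nu)$. ∎

## 6 Conclusion and limitations

An input covariance enters the posterior of a quadratic network as a linear field, and a shift by $\Sigma^{-1}$ absorbs it. This gives an explicit learning curve for every well-conditioned covariance, an efficient algorithm that attains it, and an ordering of the curves.

Two statements are not proved here. For $\Delta=0$ and $\alpha<\alpha_{\rm PR}$, we show that $\mathcal M_\nu$ is achievable, but our lower bound needs $\Delta>0$. For $\kappa<1$, we do not know whether white inputs are the hardest at every intermediate $\alpha$; Theorem 5(iv) rules out a proof by monotonicity in the convex order.

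The shift also relies on Gaussian weights and equal second-layer weights. Other priors, and covariances with diverging condition number, are left open.

## Appendix A. Proof of Proposition 8

**Lifting the noise –** Let $\mathbf v_i=(\tilde{\mathbf x}_i,z_{i1},\dots,z_{im})\sim\mathcal N(0,I_{d+m})$ and $\bar Z_i=(\mathbf v_i\mathbf v_i^\top-I)/\sqrt d$. The upper-left block of $\bar Z_i$ is $Z_i$. Let $X=(W^\top\Sigma^{1/2},\ \sqrt{\Delta d}\,I_m)$ and $T=X^\top X/m$. Then eq. (1) reads exactly

$$\tilde y_i=\mathrm{Tr}[T\bar Z_i]+\delta,\qquad\delta=\sqrt d\,(\mathrm{tr}\,S-1).$$

The *Gaussian model* replaces each $\bar Z_i$ by a centered Gaussian symmetric matrix with the same covariance. In that model $Z_i\sim\mathrm{GOE}(d)$ and $\tilde y_i=\mathrm{Tr}[Z_iS]+\varepsilon_i$. Given $W$, the $\varepsilon_i$ are i.i.d. Gaussian and independent of the $Z_i$. Their mean is $\delta\to0$ and their variance is $\frac{2d}m(2\Delta\,\mathrm{tr}\,S+\Delta^2)\to\tilde\Delta$.

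**Lemma 9.** *Let $\Pi$ be a fixed non-commutative polynomial in $S$, $\Sigma^{\pm1}$, $Y_\lambda$ and the iterates $\hat S^k,R^k$. Then $\mathbb E\,\mathrm{tr}\,\Pi$ is bounded in both models, and its two values differ by $O(d^{-1/2})$.*

*Proof.* Condition on $(W,\xi')$, and pad all matrices with zeros to size $d+m$. By induction on (7) and (8), $\Pi$ is a finite combination of products of fixed matrices and factors

$$\frac1d\sum_i\bar Z_i\qquad\text{or}\qquad\frac1d\sum_i\mathrm{Tr}[\bar Z_iN]\,\bar Z_i,$$

where $N$ is again such a product. So $\mathrm{tr}\,\Pi$ is a finite combination of terms

$$d^{-1-N_s}\sum_{i_1,\dots,i_{N_s}}\ \prod_{l=1}^{N_t}\mathrm{Tr}[\cdots].$$

Join each of the $N_s$ summation variables to each of the $N_t$ traces in which it occurs. The resulting graph is a tree. Its $N_e=N_s+N_t-1$ edges are the occurrences of the $\bar Z_i$.

Fix the pattern of equalities among the summation variables. If it has $N_b$ blocks, there are $O(d^{2N_b})$ choices of values. Expand the expectation into joint cumulants of entries of the $\bar Z_i$. Each non-zero cumulant involves a single block.

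By Wick's formula, first cumulants vanish. A cumulant of order $j\ge2$ is $d^{-j/2}$ times a sum of products of Kronecker deltas, each linking the $j$ factors into one cycle. The Gaussian model retains exactly the terms in which all cumulants have order two.

Consider a term with $N_c$ cycles. Traces and cycles are the vertices of a ribbon graph, possibly non-orientable, with $N_e$ edges. Each of its $N_f$ faces contributes a trace of fixed matrices, which is $O(d)$. If the graph has $N_0$ connected components, Euler's formula gives

$$N_f\le2N_0-N_t-N_c+N_e.$$

Now form a second graph, whose vertices are the blocks and the components, with one edge for each cycle. It is connected because the original tree is connected. Hence $N_b+N_0-1\le N_c$. The power of $d$ in our term is therefore at most

$$-1-N_s+2N_b-\frac{N_e}2+N_f\ \le\ 2(N_b+N_0-1)-N_c-\frac{N_e}2\ \le\ N_c-\frac{N_e}2.$$

This is at most $0$, and at most $-1/2$ if some cumulant has order three or more. The constants are polynomial in $|\delta|$, $\|T\|$ and $\|\xi'\|$, whose moments are bounded. Averaging over $(W,\xi')$ ends the proof. ∎

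It remains to prove the proposition in the Gaussian model. We use Theorem 1 and Corollary 2 of Berthier et al. (2020), applied as in their Section 7. In our normalization, with $\|N\|_2^2=\mathrm{tr}\,N^2$, they read as follows.

> Let $S$, $\hat S^0$ and $(\varepsilon_i)$ be deterministic, with $\frac1n\sum\varepsilon_i^2\to\tilde\Delta$ and $\|S-\hat S^0\|_2^2\to E_0$. Run (7) with i.i.d. $Z_i\sim\mathrm{GOE}(d)$ and $\hat S^{k+1}=\mathcal F_k(R^k)$, where the maps $\mathcal F_k$ are Lipschitz uniformly in $d$. Assume that the expected inner products among $\hat S^0-S$ and the matrices $\mathcal F_k(S+\xi_k)-S$ converge, for scaled GOE matrices $\xi_k$ with any joint covariance. Define
> $$\gamma_k=\frac{4\alpha}{\tilde\Delta+2E_k},\qquad E_{k+1}=\lim\mathbb E\,\|\mathcal F_k(S+\gamma_k^{-1/2}\xi)-S\|_2^2.$$
> Assume that $E_k>0$ and $b_{k+1}=\lim\frac1n\mathbb E\,\mathrm{div}\,\mathcal F_k(S+\gamma_k^{-1/2}\xi)$. Then $\phi(R^k)-\mathbb E\,\phi(S+\gamma_k^{-1/2}\xi)\to0$ in probability, for all uniformly pseudo-Lipschitz $\phi$.

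**Lipschitz denoisers –** Condition on $W$, $\xi'$ and $(\varepsilon_i)$. Let $\bar\psi_k$ be a $C^1$ Lipschitz function equal to $\psi_k$ on an open interval $I_k$ containing the support of $\mu_{t_k}$. The associated matrix function is Lipschitz for $\|\cdot\|_2$. Its divergence is the sum of the divided differences of $\bar\psi_k$ over pairs $j\le l$ of eigenvalues.

Run the algorithm with $\bar\psi_k$ in place of $\psi_k$. Call the iterates $\bar S^k$, and call $\bar A^k$ the argument of $\bar\psi_k$. Asymptotic freeness provides the required limits. By Lemma 7 and eq. (14), they give exactly our $E_k$ and $b_k$. Hence, in probability, the spectral law of $\bar A^k$ tends to $\mu_{t_k}$ and $\|S-\bar S^k\|_2^2\to E_k$.

**Polynomial denoisers –** Let $A^k$ be the argument of $\psi_k$ in the algorithm itself. Suppose that $\|\hat S^j-\bar S^j\|_2\to0$ in probability for $j\le k$. With high probability, the Gaussian sensing operator and its rescaled adjoint in (7) have bounded norm for the normalized Euclidean norms. So $\|A^k-\bar A^k\|_2\to0$.

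The fraction of eigenvalues of $A^k$ outside $I_k$ therefore tends to zero. By Lemma 9, $\mathrm{tr}[(\psi_k-\bar\psi_k)^4(A^k)]$ is bounded in probability. Cauchy–Schwarz gives $\|(\psi_k-\bar\psi_k)(A^k)\|_2\to0$, which closes the induction.

Thus $\|S-\hat S^k\|_2^2\to E_k$ in probability. Lemma 9 bounds $\mathbb E\,\mathrm{tr}(S-\hat S^k)^4$, so the expectations converge as well. The same lemma transfers this limit to the original model. ∎

## Appendix B. The small-noise expansion for $\kappa<1$

**Lemma 10.** *For $\kappa<1$, $D(t)=2\kappa-\kappa^2-C(\nu)\,t+o(t)$ as $t\to0$, with $C(\nu)$ given by (26).*

*Proof.* The limit law of $S$ is $(1-\kappa)\delta_0+\mu^+$, where $\mu^+$ is supported away from zero. Let $G_0=(z-S)^{-1}$ and $g_0=\tau[G_0]$. The function

$$w(z)=\frac{1-\kappa}z-g_0(z)=\int\frac{\mu^+(dx)}{x-z}$$

is analytic near $0$. At $t=0$, eq. (9) reads

$$z\,\tau[\chi(\Sigma)G_0]=\int\frac{\kappa\,\chi(s)}{\kappa+sw}\,\nu(ds).$$

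Taking $\chi=1$ gives $r(w)=\kappa+zw$, so $\int x^{-1}d\mu^+=w(0)=u_0$. Taking $\chi=\kappa/s$ gives $\kappa\,\tau[\Sigma^{-1}G_0]=\ell/z-wg_0$.

Since $\|A-S\|=O(\sqrt t)$, the law $\mu_t$ splits into two parts. The part $\mu^{\rm in}$ has mass $1-\kappa$ and lies within $O(\sqrt t)$ of zero. The part $\mu^{\rm out}$ has mass $\kappa$, stays away from zero, and tends to $\mu^+$.

On a small fixed circle around $0$, the Neumann series and freeness give

$$g=g_0+t\,\partial_z\Big[\kappa\,\tau[\Sigma^{-1}G_0]-\frac{g_0^2}2\Big]+o(t)=g_0+t\,\partial_z\Big[\frac\ell z-\frac{(1-\kappa)^2}{2z^2}+\frac{w^2}2\Big]+o(t).$$

Taking residues, we obtain

$$\int x\,d\mu^{\rm in}=-\ell t+o(t),\qquad\int x^2\,d\mu^{\rm in}=(1-\kappa)^2t+o(t).$$

On the inner part, the implicit function theorem and the uniqueness of the positive root give $u=u_0+xu_0/r'(u_0)+O(t)$. Hence

$$r(u)=\kappa+xu-tu^2=\kappa+xu_0+\frac{x^2u_0}{r'(u_0)}-tu_0^2+o(t).$$

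On the outer part, $x>2\sqrt t\ge\Lambda_t(t^{-1/2})$, so $u>t^{-1/2}$ by Lemma 6. It follows that $tu=x+O(\sqrt t)$ and $r(u)=1-\ell t/x+o(t)$, uniformly.

Integrating the two expansions gives

$$D(t)=\Big[\kappa(1-\kappa)-\ell u_0t+\frac{(1-\kappa)^2u_0}{r'(u_0)}\,t-(1-\kappa)u_0^2\,t\Big]+\big[\kappa-\ell u_0t\big]+o(t),$$

which is the claim. ∎

## Appendix C. The entropy of the label noise

Let $\Delta>0$. Given $(S,\mathbf x)$, the label $y$ has the law of

$$\frac\Delta m\big[(\beta+N)^2+\chi^2_{m-1}\big],\qquad\beta^2=\frac m\Delta\cdot\frac{\tilde{\mathbf x}^\top S\tilde{\mathbf x}}{d},$$

where $N\sim\mathcal N(0,1)$ and the two terms are independent. Note that $\beta^2\Delta/m\to1$ in probability.

The entropy power of a random variable is $e^{2\,\mathrm{Ent}}/(2\pi e)$. By Stirling's formula, that of $\chi^2_{m-1}$ is $2m(1+o(1))$. The entropy of $(\beta+N)^2$ equals $\mathrm{Ent}(|\beta+N|)+\mathbb E\log(2|\beta+N|)$, so its entropy power is $4\beta^2(1+o(1))$ as $\beta\to\infty$.

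Entropy power is superadditive for independent sums. The conditional entropy power of $\tilde y$ is therefore at least

$$\frac{d\Delta^2}{m^2}\,(2m+4\beta^2)\,(1-o(1)),$$

which tends to $\tilde\Delta$ in probability. The $\chi^2$ term alone also bounds it below by a positive constant. Fatou's lemma then gives $\liminf\mathrm{Ent}(\tilde y\,|\,S,\mathbf x)\ge\frac12\log(2\pi e\tilde\Delta)$. ∎
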